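# RECURSIVE MONTE CARLO FILTERS WITH ARBITRARY LIKELIHOODS: UNIFORM CONVERGENCE AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study the accept–reject particle filter when the state is a nonlinear autoregression on $\mathbb R^d$ with nondegenerate Gaussian noise and the observations are generated by the model. Under a contraction condition on the drift, the mean $L_1$-error of the filter density is at most $CN^{-1/2}$, where $C$ depends neither on time nor on the observation densities. For stable linear drifts, the condition is sharp up to a boundary case. In dimension one, the bound holds if the autoregressive coefficient has modulus less than $1/2$. If the modulus lies between $1/2$ and $1$, there is a time-periodic observation density for which the sample size must grow like a power of the length of the series. In higher dimensions, this can happen even for uniformly ergodic states. A defensive mixture component of weight $1/N$ restores the uniform bound for all stable linear drifts.

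## 1. State space models with Gaussian state noise.

We consider unobserved states $(X_t)$ in $\mathbb R^d$ and observations $(Y_t)$ of the following kind.

*State evolution*: $X_0$ has a density $a_0$ with $\mathbf E[\exp(\alpha_0|X_0|^2)]<\infty$ for some $\alpha_0>0$, and

$$X_t=g(X_{t-1})+V_t,\tag{1}$$

where $g$ is measurable and the $V_t$ are independent standard normal vectors, independent of $X_0$. A linear change of coordinates reduces any nonsingular noise covariance to this case.

*Generation of observations*: Given the states, the $Y_t$ are independent with distributions $b_t(X_t,y)\,d\nu_t(y)$, where $\nu_t$ is $\sigma$-finite.

Nothing is assumed about the $b_t$ beyond measurability. They may vanish, be unbounded or have many modes, and the observations may have any dimension and any precision.

The accept–reject filter of Hürzeler and Künsch [10] approximates the density $f_{t|t}$ of $X_t$ given $Y_{1:t}$ by a density $f^N_{t|t}$ built from $N$ particles. In distribution, it is the fully adapted filter of Pitt and Shephard [15]. Künsch ([12], Theorem 3) proved a deviation bound for it that involves neither $t$ nor the $b_t$. He needs a compact state space and transition densities that are suitably continuous and lie between two multiples of a fixed density. He notes that (1) violates the last condition even for bounded $g$, although the states are then uniformly ergodic. We ask for which $g$

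$$\sup_{(b_u)}\ \sup_t\ \mathbf E\,\|f^N_{t|t}-f_{t|t}\|_1\le \frac{C}{\sqrt N},\tag{2}$$

where the expectation is over both the observations and the particles.

Time-uniform convergence under two-sided mixing goes back to [5, 13]. On noncompact spaces, it has been proved for truncated algorithms or sufficiently informative observations [8, 14]. Van Handel [16] obtains consistency on time average under a tightness assumption, and [7, 17] control asymptotic variances. Uniform bounds of order $N^{-1/2}$ for potentials that do not depend on time are given in [2, 18]; the latter lists filters driven by observations among its open problems. These noncompact results all put conditions on the likelihood. We know of no earlier bound of the form (2) for the model (1), even for bounded $g$.

Section 2 introduces the algorithms and two contraction conditions on $g$. The stronger one holds if $g$ is bounded, and more generally if $g(z)=Fz+o(|z|)$ with $\omega(F)<1/2$. Here $\omega(F)$ is a quantity related to the numerical radius, equal to $|F|$ in dimension one. Section 3 shows that the exact filter forgets its initial condition at an exponential rate which is the same for all likelihoods, and deduces error bounds over a moderate number of steps.

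Section 4 proves (2) under the stronger condition. The main step is to show that a filter which has lost the state finds it again, and that a single well-placed particle is enough for this. With a defensive mixture component, the weaker condition suffices.

Section 5 shows that the threshold $1/2$ is real. If $g(z)=Fz$ is stable and $\omega(F)>1/2$, there is a positive, time-periodic observation density for which the mean error tends to its largest possible value for every $N$. The case $\omega(F)=1/2$ remains open.

## 2. Recursions and conditions on the dynamics.

We write $\varphi$ for the standard normal density, $a(x,x')=\varphi(x'-g(x))$ for the transition density, $|\cdot|$ for the Euclidean norm and $D_R=\{x:|x|\le R\}$. Densities are identified with measures, $f(\psi)$ is the integral of $\psi$ with respect to $f$, and $b_t$ also stands for $b_t(\cdot,Y_t)$.

2.1. *The algorithms in operator notation.* Let $A^*f=\int f(dx)\,a(x,\cdot)$ and $B(h,b)=hb/h(b)$, so that $f_{t|t}=B(A^*f_{t-1|t-1},b_t)$. Put

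$$p_{s:t}(h)=\int h(x_s)b_s(x_s)\prod_{u=s+1}^t a(x_{u-1},x_u)b_u(x_u)\,dx_{s:t}.$$

If $X_s\sim h$, this is the density of $Y_{s:t}$, and we denote the density of $X_t$ given $Y_{s:t}$ by $\Phi_{s,t}(h)$. All positive densities $h$ give equivalent laws for the observations, so the ratios below are almost surely well defined. We often use that, if $Y$ has density $p$ with respect to $\nu$ and $q\ge0$, then

$$\mathbf E[q(Y)/p(Y)]\le\int q\,d\nu.\tag{3}$$

The *accept–reject filter* starts with $f^N_{0|0}=a_0$. At time $t$ it draws an i.i.d. sample $\xi_t=(x_{1,t},\dots,x_{N,t})$ from $f^N_{t|t}$, with empirical distribution $\eta_t$, and sets

$$h_{t+1}=A^*\eta_t,\qquad f^N_{t+1|t+1}=B(h_{t+1},b_{t+1}).\tag{4}$$

A draw at time $t$ can be viewed as a pair $(j,x)$ with density proportional to $a(x_{j,t-1},x)b_t(x)$. We call $j$ its parent. The number of proposals needed for a draw does depend on $b_t$; we are concerned only with the sample size $N$.

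The *defensive filter*, for $N\ge2$, uses in (4) the kernel

$$a^\varepsilon(x,x')=(1-\varepsilon)a(x,x')+\varepsilon\varphi(x')$$

with $\varepsilon=1/N$. The observations and the target $f_{t|t}$ still come from (1). This is the defensive mixture of Hesterberg [9].

2.2. *Conditions on the drift.* The weaker condition is that, for some norm $|\cdot|_*$, some $0<\lambda<1$ and some $c_0$,

$$|g(z)|_*\le\lambda|z|_*+c_0\qquad\text{for all }z.\tag{5}$$

It holds for $g(z)=Fz$ if $F$ has spectral radius less than one. *We assume* (5) *throughout.* The stronger condition is

$$|g(z)+w|_*\le\lambda|z|_*+c_0\qquad\text{whenever }|w|\le|g(z)|.\tag{6}$$

To see where (6) comes from, suppose that the particles are near a remote point $z$ and the state is near the origin. They can reach the state with a noise vector of length about $|g(z)|$. By (3), the likelihood is unlikely to favor a wrong location over the true one by a large factor. It can, however, exclude everything except these two locations. So it can send the particles to any point that is closer to $g(z)$ than the origin is.

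For a matrix $F$, define

$$\omega(F)=\sup\Big\{\prod_{i=1}^n|u_i^TFu_{i-1}|^{1/n}:\ n\ge1,\ |u_i|=1,\ u_n=u_0\Big\}.$$

LEMMA 1. *Condition* (6) *holds in each of the following cases:*

(i) $|g(z)|\le\lambda_0|z|+c$ *with* $\lambda_0<1/2$;

(ii) $g$ *is locally bounded and* $g(z)=Fz+o(|z|)$ *as* $|z|\to\infty$, *with* $\omega(F)<1/2$.

PROOF. Case (i) is the triangle inequality. For (ii), note that for any vectors $p,q$ there is a unit vector $v$ with $|v^Tp|\,|v^Tq|\ge|p||q|/2$, namely a bisector of the lines they span. Given unit vectors $u_0,\dots,u_n$ with $n\ge2$, apply this to $F^Tu_1$ and $Fu_{n-1}$, and replace both $u_0$ and $u_n$ by $v$. This gives

$$\prod_{i=1}^n|u_i^TFu_{i-1}|\le2\,\omega(F)^n.\tag{7}$$

Take $2\omega(F)<\lambda_0<1$ and put

$$|z|_*=\sum_{n\ge0}\lambda_0^{-n}\sup|(2\Pi_nF)\cdots(2\Pi_1F)z|,$$

where the supremum is over orthogonal projections $\Pi_i$ of rank one. By (7) this is a finite norm, and $|2\Pi Fz|_*\le\lambda_0|z|_*$ for every such $\Pi$.

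A point $v\ne0$ with $|v-Fz|=|Fz|$ satisfies $|v|^2=2v^TFz$, so $v=2\Pi Fz$ for the projection $\Pi$ onto $v$. By convexity, $|Fz+w|_*\le\lambda_0|z|_*$ for all $|w|\le|Fz|$. Finally, each point $g(z)+w$ in (6) is within distance $2|g(z)-Fz|$ of this ball. □

EXAMPLE. Clearly $\omega(F)$ is at most the operator norm of $F$, and by (7) it is at least the spectral radius. For normal matrices it therefore equals both. For

$$F=\begin{pmatrix}0&\kappa\\0&0\end{pmatrix},\qquad\kappa>0,\tag{8}$$

the product along a cycle is $\kappa^n\prod_i|u_{i,1}u_{i,2}|$, so that $\omega(F)=\kappa/2$.

2.3. *Some elementary bounds.* From now on, $C$, $c$ and $\alpha$ denote positive constants that depend only on $d$, $g$ and $a_0$ and may change from line to line. The meaning of "large $N$" also depends only on these.

Iterating (5) shows that $|X_t|_*\le\lambda^t|X_0|_*+\sum_{u\le t}\lambda^{t-u}(c_0+|V_u|_*)$. Since $\mathbf P[|V_u|>\sqrt d+s]\le e^{-s^2/2}$, we have

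$$\mathbf P[|X_t|>R]\le Ce^{-\alpha R^2}\qquad\text{for all }t,R.\tag{9}$$

The same holds given $X_0=x$ if $\lambda^t|x|\le1$.

Put $W(x)=(1+|x|_*)^{4d}$, so that $W^{-1/3}$ is integrable. Uniformly in $0\le\varepsilon\le1/2$, the kernel $a^\varepsilon$ is at most one and is bounded away from zero on bounded sets. Moreover, for some $\lambda_1<1$ and $c_1$, and for all $p\ge1$ and $R\ge1$,

$$\int a^\varepsilon(x,x')W(x')\,dx'\le\lambda_1W(x)+c_1,\tag{10}$$

$$\int a^\varepsilon(x,x')^p\,a^\varepsilon(z,x')^{1-p}\,dx'\le\exp(p^2|g(x)-g(z)|^2/2),\tag{11}$$

$$\sup_{x\in D_R}a^\varepsilon(x,\cdot)\le\bar a_R\quad\text{for a function with}\quad1\le\int\bar a_R(x')\,dx'\le CR^d.\tag{12}$$

Here (10) follows from (5) and Minkowski's inequality. The bound (11) is a Gaussian integral for $\varepsilon=0$ and extends to $\varepsilon>0$ by joint convexity. The bound (12) holds because $|g|\le CR$ on $D_R$.

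LEMMA 2. *There are constants* $K\ge1$ *and* $\gamma>0$ *such that every nonnegative adapted process with* $\mathbf E[W_{u+1}|\mathcal F_u]\le\lambda_1W_u+c_1$ *satisfies*

$$\mathbf P\big[\#\{0\le u<k:W_u>K\}\ge k/8\big]\le(1+\mathbf E[W_0])e^{-\gamma k}.$$

PROOF. Take $\gamma=(1-\lambda_1)/32$ and $K=\max(1,c_1/\gamma)$. Then

$$\mathbf E[W_{u+1}+K|\mathcal F_u]\le(W_u+K)\exp(\gamma-16\gamma\mathbb 1_{[W_u>K]}).$$

If $I$ is the count in the lemma, iteration gives $\mathbf E[e^{16\gamma I}]\le(1+\mathbf E[W_0])e^{\gamma k}$. Now apply Markov's inequality. □

## 3. Error propagation over a moderate number of steps.

In this section and in Section 4.1, $a$ stands for any of the kernels $a^\varepsilon$, $0\le\varepsilon\le1/2$, used for the states as well as for the particles. No constant depends on $\varepsilon$. For positive densities $h$ and $f$, we put

$$\chi(h,f)=\int|h/f-1|^{3/2}f\,dx.$$

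3.1. *Forgetting, uniformly in the likelihood.* The next proof uses two copies of the conditional chain, as in Kleptsyna and Veretennikov [11] and Douc, Fort, Moulines and Priouret [6]. We need no condition on the likelihood because, after averaging over the observations, each copy has the law of the state sequence. A rate that does not depend on the observations was obtained under a different condition on the kernel by Chigansky and Liptser [4].

LEMMA 3. *There is a constant* $r<1$ *with the following property. Let* $X_s\sim f$, *and put*

$$\Lambda=p_{s:t}(h)/p_{s:t}(f),\qquad \Delta=\|\Phi_{s,t}(h)-\Phi_{s,t}(f)\|_1.$$

*Then*

$$\mathbf E|\Lambda-1|^{3/2}\le\chi(h,f),\qquad\mathbf E[(\Lambda\Delta)^{6/5}]\le C\chi(h,f)^{4/5}\big(f(W)r^{t-s}\big)^{1/5}.\tag{13}$$

*If instead* $X_s\sim h$, *then*

$$\mathbf E[\Delta]\le C\chi(h,f)^{2/3}\big(f(W)r^{t-s}\big)^{1/6}.\tag{14}$$

PROOF. Put $\rho=h/f-1$ and $Y=Y_{s:t}$. Then $\Lambda-1=\mathbf E[\rho(X_s)|Y]$, which gives the first inequality.

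Given $Y$, let $X'_{s:t}$ be an independent copy of $X_{s:t}$. For $|\psi|\le1$, Bayes' formula gives

$$\Lambda\,\big(\Phi_{s,t}(h)-\Phi_{s,t}(f)\big)(\psi)=\mathbf E\big[\rho(X_s)(\psi(X_t)-\psi(X_t'))\,\big|\,Y\big].\tag{15}$$

The conditional density of the two paths is proportional to

$$f(x_s)f(x_s')\prod_{u=s}^tb_u(x_u)b_u(x_u')\prod_{u=s+1}^t k_u,\qquad k_u=a(x_{u-1},x_u)a(x'_{u-1},x'_u).$$

Let $\bar k_u=a(x_{u-1},x_u')a(x'_{u-1},x_u)$. Exchanging $x_{u:t}$ and $x'_{u:t}$ interchanges $k_u$ and $\bar k_u$ and reverses the sign of $\psi(x_t)-\psi(x'_t)$. It does not change $\rho(x_s)$, the likelihood factors, or $k_v$ and $\bar k_v$ for $v\ne u$. Hence the integral in (15) is unchanged if, for one $u$ after the other, we replace $k_u$ by $k_u-\min(k_u,\bar k_u)$. Therefore

$$\Lambda\Delta\le2\,\mathbf E\big[|\rho(X_s)|\,\Theta\,\big|\,Y\big],\qquad\Theta=\prod_{u=s+1}^t(1-\bar k_u/k_u)^+.$$

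Unconditionally, both $X$ and $X'$ are Markov chains with kernel $a$ and initial density $f$. Let $n=t-s+1$. By (10) and Lemma 2, except with probability $4f(W)e^{-\gamma n}$, each of them has $W>K$ at fewer than $n/8$ times. In that case, at least $n/2-1$ factors of $\Theta$ involve only points of the bounded set $\{W\le K\}$, and each such factor is at most $1-c$. Thus $\mathbf E[\Theta]\le Cf(W)r^{t-s}$ for some $r<1$.

Since $\Theta\le1$, the inequalities of Jensen and Hölder give

$$\mathbf E[(\Lambda\Delta)^{6/5}]\le2^{6/5}\big(\mathbf E|\rho(X_s)|^{3/2}\big)^{4/5}\big(\mathbf E[\Theta]\big)^{1/5}.$$

This proves (13). The mean of $\Delta$ under $h$ is the mean of $\Lambda\Delta$ under $f$, so (14) follows. □

3.2. *Sampling errors.*

LEMMA 4. *Let* $\eta$ *be the empirical distribution of* $N\ge1$ *independent draws from a distribution* $\mu$, *and let* $f=A^*\mu$. *Then*

$$\mathbf E[\chi(A^*\eta,f)]\le CN^{-3/4}f(W)^{1/4}.$$

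PROOF. Because $a\le1$, the variance of $A^*\eta(x)$ is at most $f(x)/N$. The left-hand side is thus at most $N^{-3/4}\int f^{1/4}dx$. By Hölder's inequality, $\int f^{1/4}dx\le f(W)^{1/4}(\int W^{-1/3}dx)^{3/4}$. □

The configurations $(X_t,\xi_t)$ form a Markov chain. We write $\mathbf P_{x,\xi}$ for the law of the whole system started from $(x,\xi)$ at time zero. Since all bounds are uniform in $(b_t)$, they apply to any other starting time as well. We call a configuration *centered* if

$$W(X_t)\le K\quad\text{and}\quad\eta_t(W)\le K.$$

In Lemma 3, the observations must come from one of the two densities being compared. We therefore need some auxiliary laws for the observations and particles up to a time $n$. Fix $\xi_0$. As reference measure, take $\nu_1\otimes\cdots\otimes\nu_n$ for the observations, followed by the law of the algorithm given the observations. Put

$$\hat p_u=\prod_{v=1}^uh_v(b_v),\qquad q_u=\hat p_{u-1}\,p_{u:n}(h_u)\qquad(1\le u\le n),$$

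with $\hat p_0=1$. Then $q_u$ is the density of a probability $\mathbf Q_u$. Under $\mathbf Q_u$, each observation before time $u$ is drawn from the prediction made by the particles, and $Y_{u:n}$ is drawn from the model with $X_u\sim h_u$.

We write $\mathbf Q$ for $\mathbf Q_n$, which has density $\hat p_n$. Given the observations, this is the size-biased law of the particles that underlies particle MCMC [1]. Under $\mathbf Q$, the conditional mean of $\eta_u(W)$ given the past is $h_u(W)$. By (10),

$$\mathbf E_{\mathbf Q}[\eta_u(W)\,|\,Y_{1:u-1},\xi_{0:u-1}]\le\lambda_1\eta_{u-1}(W)+c_1.\tag{16}$$

LEMMA 5. *Let* $1\le n\le N^{1/20}$.

(i) *If* $(x,\xi)$ *is centered, then* $\mathbf E_{x,\xi}\|f^N_{n|n}-\Phi_{1,n}(a(x,\cdot))\|_1\le C(N^{-1/2}+r^{n/6})$.

(ii) *If the state and the particles start from* $a_0$, *then* $\mathbf E\|f^N_{n|n}-f_{n|n}\|_1\le CN^{-1/2}$.

PROOF. (i) For $2\le u\le n$, put $\tilde h_u=A^*f^N_{u-1|u-1}$ and

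$$\Lambda_u=q_u/q_{u-1},\qquad\Delta_u=\|\Phi_{u,n}(h_u)-\Phi_{u,n}(\tilde h_u)\|_1.$$

Since $\Phi_{u,n}(\tilde h_u)=\Phi_{u-1,n}(h_{u-1})$, we have

$$\Delta:=\|f^N_{n|n}-\Phi_{1,n}(h_1)\|_1\le\sum_{u=2}^n\Delta_u.$$

Also $q_{u-1}=\hat p_{u-1}\,p_{u:n}(\tilde h_u)$. So $\mathbf Q_{u-1}$ agrees with $\mathbf Q$ up to time $u-1$, generates $Y_{u:n}$ from the model with $X_u\sim\tilde h_u$, and $\Lambda_u=p_{u:n}(h_u)/p_{u:n}(\tilde h_u)$. By (16), $\mathbf E_{\mathbf Q}[\tilde h_u(W)]=\mathbf E_{\mathbf Q}[\eta_u(W)]\le C$. We apply (13) conditionally on the history up to time $u-1$, followed by Hölder's inequality and Lemma 4. This gives

$$\mathbf E_{\mathbf Q_{u-1}}|\Lambda_u-1|^{3/2}\le CN^{-3/4},\qquad\mathbf E_{\mathbf Q_{u-1}}[(\Lambda_u\Delta_u)^{6/5}]\le CN^{-3/5}r^{(n-u)/5}.\tag{17}$$

Let $E_u$ be the event that $|\Lambda_v-1|\le1/(2n)$ for all $2\le v\le u$. On $E_{u-1}$ we have $q_1\le2q_{u-1}$. Hence

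$$\mathbf Q_1[E_n^c]\le2\sum_{u=2}^n\mathbf Q_{u-1}\big[|\Lambda_u-1|>1/(2n)\big]\le Cn^{5/2}N^{-3/4}.$$

On $E_n$ we also have $\Delta_u\le2\Lambda_u\Delta_u$. Using (17), Minkowski's inequality and $\Delta\le2$, we obtain

$$\big(\mathbf E_{\mathbf Q_1}[\Delta^{6/5}]\big)^{5/6}\le CN^{-1/2}\sum_{u=2}^nr^{(n-u)/6}+Cn^{25/12}N^{-5/8}\le CN^{-1/2}.\tag{18}$$

The density of $\mathbf P_{x,\xi}$ with respect to $\mathbf Q_1$ is $p_{1:n}(a(x,\cdot))/p_{1:n}(h_1)$. By Jensen's inequality, its sixth moment under $\mathbf Q_1$ is at most $\int a(x,x')^6h_1(x')^{-5}dx'$. At least half of the particles have $W\le2K$, so this integral is bounded by a constant, by convexity and (11). Hölder's inequality and (18) now give $\mathbf E_{x,\xi}[\Delta]\le CN^{-1/2}$.

The same integral bounds $\chi(a(x,\cdot),h_1)$ up to a constant. Thus (14) shows that the mean distance between $\Phi_{1,n}(h_1)$ and $\Phi_{1,n}(a(x,\cdot))$ is at most $Cr^{n/6}$.

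(ii) Include the sampling of $\xi_0$ in the reference measure, and put $\tilde h_1=A^*a_0$ and $q_0=p_{1:n}(\tilde h_1)$. Then $\mathbf Q_0$ is the true law and $\Phi_{1,n}(\tilde h_1)=f_{n|n}$. The proof of (18), with $u$ starting at $1$ and with $\mathbf Q_0$ in place of $\mathbf Q_1$, gives the claim. □

## 4. Convergence uniformly in time.

It remains to show that a centered configuration has occurred in the recent past with high probability. Put $\ell=\log N$ and $k=\lceil\ell^2\rceil$. We call a configuration *confined* if the state and all particles lie in $D_\ell$. We call it *seeded* if it is confined and, in addition, the state and at least one particle lie in $D_{\ell^{1/4}}$.

4.1. *One particle is enough.* Under $\mathbf Q$, the particles return to a bounded set by (16). We transfer this to the true law by showing that the descendants of one particle can keep the likelihood estimate $\hat p_k$ from becoming too small. The second moment computation is related to that of [3].

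LEMMA 6. *If* $N$ *is large and* $(x,\xi)$ *is seeded, then*

$$\mathbf P_{x,\xi}[(X_u,\xi_u)\text{ is centered for some }u<k]\ge\exp(-C\sqrt\ell\,).$$

PROOF. Say $z=x_{1,0}\in D_{\ell^{1/4}}$. We first work under $\mathbf P_{z,\xi}$, where $Y_{1:u}$ has density $p_u=p_{1:u}(a(z,\cdot))$, and show that

$$\mathbf P_{z,\xi}[\hat p_k\ge p_k/(4N)]\ge\ell^{-C}.\tag{19}$$

Put $\bar p_{v,u}=p_{v+1:u}(\bar a_\ell)$ for $v<u$, $\bar p_{u,u}=1$ and $J=4k^2\int\bar a_\ell\,dx'$. Define $H_k=1$ and

$$H_{v-1}(x')=\int_{D_\ell}a(x',x'')b_v(x'')H_v(x'')\,dx''.$$

Then $H_0(z)/p_k$ is the conditional probability, given $Y_{1:k}$, that $X_1,\dots,X_k$ all lie in $D_\ell$. By (10) and Markov's inequality, its mean is at least $1-Ck\ell^{-3d}$, which tends to one. Together with (3) and a union bound, this shows that, with probability at least $1/2$,

$$H_0(z)\ge p_k/2,\qquad p_{1:u}(h_1)\le Jp_u,\qquad p_v\,\bar p_{v,u}\le Jp_u\qquad(1\le v\le u\le k).\tag{20}$$

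We fix observations satisfying (20) and take expectations over the particles only.

At time zero, mark the particle $z$. At later times, mark a particle if it lies in $D_\ell$ and its parent is marked. By (4), the sequences

$$Z_v=\frac{\hat p_v}N\sum_{j\text{ marked}}H_v(x_{j,v})\quad(0\le v\le k),\qquad U_v^{(u)}=\frac{\hat p_v}N\sum_{j=1}^Np_{v+1:u}(a(x_{j,v},\cdot))\quad(0\le v<u)$$

are martingales. They satisfy

$$Z_0=H_0(z)/N,\qquad Z_k\le\hat p_k,\qquad U_0^{(u)}=p_{1:u}(h_1),\qquad U^{(u)}_{u-1}=\hat p_u.$$

Given the particles and marks before time $v$, the factor $\hat p_v$ is known and the $N$ draws are i.i.d. A marked particle contributes at most $\bar p_{v,u}$ to the sum in $U_v^{(u)}$, and at most $\bar p_{v,k}$ to the sum in $Z_v$. Put $e_v=\mathbf E[\hat p_vZ_{v-1}]$. Separating diagonal and off-diagonal terms, we obtain

$$\mathbf E[U_v^{(u)}Z_v]\le\mathbf E[U_{v-1}^{(u)}Z_{v-1}]+\frac{\bar p_{v,u}\,e_v}N,\qquad\mathbf E[Z_v^2]\le\mathbf E[Z_{v-1}^2]+\frac{\bar p_{v,k}\,e_v}N.$$

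Summing the first inequality over $v<u$ gives

$$e_u\le p_{1:u}(h_1)Z_0+\frac1N\sum_{v=1}^{u-1}\bar p_{v,u}\,e_v.$$

For large $N$ we have $2kJ\le N$. Then (20) and induction show that $e_u\le2Jp_uZ_0$. Summing the second inequality now gives

$$\mathbf E[Z_k^2]\le Z_0^2+2kJ^2p_kZ_0/N\le(1+4kJ^2)Z_0^2.$$

By the Paley–Zygmund inequality, $Z_k\ge Z_0/2\ge p_k/(4N)$ with probability at least $1/(4+16kJ^2)$. In view of (12), this proves (19).

Let $E$ be the event that $\eta_u(W)>K$ for fewer than $k/8$ times $u<k$. By (16) and Lemma 2,

$$\mathbf P_{z,\xi}[E^c,\ \hat p_k\ge p_k/(4N)]\le4N\,\mathbf Q[E^c]\le CN\ell^{4d}e^{-\gamma k}.$$

This is negligible compared with (19), so $\mathbf P_{z,\xi}[E]\ge\ell^{-C}$. After time zero, the laws $\mathbf P_{z,\xi}$ and $\mathbf P_{x,\xi}$ differ only in the distribution of $X_1$. By Cauchy–Schwarz and (11),

$$\mathbf P_{x,\xi}[E]\ge\mathbf P_{z,\xi}[E]^2\exp(-2|g(x)-g(z)|^2)\ge\exp(-C\sqrt\ell\,).$$

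By Lemma 2 again, except with probability $C\ell^de^{-\gamma k}$, we have $W(X_u)>K$ for fewer than $k/8$ times $u<k$. If this and $E$ both hold, some configuration is centered. □

4.2. *How far the likelihood can move the particles.* From now on the states follow (1), and $\mathcal F_t$ is generated by all variables up to time $t$.

Lemmas 5 and 6 remain true for the defensive filter. Indeed, the laws of $n$ steps of the chains with kernels $a$ and $a^{1/N}$, from the same start, differ by at most $2n/N$ in $L_1$. The same then holds for the joint laws with the observations and the particles, and the two exact filters differ by at most $4n/N$ in mean. These errors are negligible in both lemmas.

The next lemma makes the argument following (6) precise. It applies to both filters.

LEMMA 7. *Let* $\mathcal A$ *be an* $\mathcal F_{t-1}$*-measurable set of pairs* $(j,x)$, *and let* $m$ *be its probability under the prediction mixture* $h_t$. *Given* $\mathcal F_{t-1}$ *and* $Y_t$, *let* $\pi_{\mathcal A}$ *be the probability that a draw at time* $t$ *belongs to* $\mathcal A$, *and let* $\pi_R=f^N_{t|t}(D_R)$. *Then*

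$$\mathbf E[\min(1,\pi_{\mathcal A}/\pi_R)\,|\,\mathcal F_{t-1}]\le2\,\mathbf P[|X_t|>R\,|\,\mathcal F_{t-1}]+\frac{2m}{\inf_{D_R}h_t}.\tag{21}$$

*The conditional probability that some draw belongs to* $\mathcal A$ *is at most* $N$ *times this bound. The conditional probability that some draw belongs to* $\mathcal A$ *while none lies in* $D_R$ *is at most the bound itself.*

PROOF. Given $\mathcal F_{t-1}$, the density of $Y_t$ is $p=\int a(X_{t-1},x)b_t(x)\,dx$. Let $E$ be the event that $\mathbf P[X_t\in D_R|\mathcal F_{t-1},Y_t]\ge1/2$. By Markov's inequality, the conditional probability of $E^c$ is at most the first term in (21). On $E$, because $a\le1$,

$$\int_{D_R}h_tb_t\,dx\ge\inf_{D_R}h_t\int_{D_R}a(X_{t-1},x)b_t(x)\,dx\ge\frac p2\inf_{D_R}h_t.\tag{22}$$

The ratio $\pi_{\mathcal A}/\pi_R$ is the integral of $b_t$ over $\mathcal A$ with respect to the mixture, divided by the left-hand side of (22). The numerator has $\nu_t$-integral $m$, so (21) follows from (3).

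Given $Y_t$, the two probabilities in the lemma are at most $N\pi_{\mathcal A}$ and $N\pi_{\mathcal A}(1-\pi_R)^{N-1}$. The first is at most $N\min(1,\pi_{\mathcal A}/\pi_R)$. The second is at most $\pi_{\mathcal A}/\pi_R$, since $N\pi_R(1-\pi_R)^{N-1}\le1$. □

LEMMA 8. *Consider the accept–reject filter under* (6), *or the defensive filter under* (5), *and let* $N$ *be large.*

(i) *For every* $t$, *the configuration at time* $t$ *is confined with probability at least* $1-N^{-2}$.

(ii) *From a confined configuration, one that is seeded or not confined is reached within* $2\lceil\ell\rceil$ *steps with probability at least* $\exp(-C\sqrt\ell\,)$.

PROOF. Put $S_t=\max_j|x_{j,t}|_*$ and $g_j=g(x_{j,t-1})$, and let $R\ge1$. For the accept–reject filter, take

$$\mathcal A=\{(j,x):|x-g_j|>|g_j|+2R+\sqrt d\}.$$

Then

$$m\le\frac1N\sum_je^{-(|g_j|+2R)^2/2}\le e^{-3R^2/2}\,\frac1N\sum_je^{-(|g_j|+R)^2/2}\le Ce^{-3R^2/2}\inf_{D_R}h_t.\tag{23}$$

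If no draw belongs to $\mathcal A$, then (6) shows that, for a constant $C_0$,

$$S_t\le\lambda S_{t-1}+C_0R.\tag{24}$$

For the defensive filter, take $\mathcal A=\{(j,x):|x|_*>\lambda S_{t-1}+C_0R\}$. By (5), $m\le e^{-2R^2}$ if $C_0$ is large enough. Moreover,

$$\inf_{D_R}h_t\ge cN^{-1}e^{-R^2/2}.\tag{25}$$

(i) For both filters, Lemma 7 and (9) show that (24) fails with probability at most $CN^2e^{-\alpha R^2}$. This also holds for $t=0$ if we put $S_{-1}=0$. Apply it at time $t-i$ with $R=c\ell(i+1)$, for $i=0,\dots,t$. If $c$ is small enough, these inequalities together put all particles at time $t$ in $D_\ell$. The total probability of failure is at most $CN^2e^{-\alpha\ell^2}$. The state is covered by (9).

(ii) Put $n=\lceil\ell\rceil$ and $R=c\ell^{1/4}$ with a small $c\le1$. Since $\lambda^n\ell\le1$, the bound (9) applies at all times $t\ge n$.

Consider first the accept–reject filter. By (23) and Lemma 7, with probability at least $1-Cne^{-\alpha R^2}\ge1/2$, the following holds for all $n<t\le2n$: the state lies in $D_R$, and either some draw lies in $D_R$ or (24) holds. Suppose this happens and the configuration stays confined. If some draw lies in $D_R$ at one of these times, that configuration is seeded. Otherwise

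$$S_{2n}\le C\lambda^n\ell+C_0R/(1-\lambda),$$

and for small $c$ the configuration at time $2n$ is seeded.

For the defensive filter, we use the notation of the proof of Lemma 7 at $t=n$. By (3) and (9), with probability at least $1/2$ we have $X_n\in D_R$, the inequality (22), and $h_n(b_n)\le4p$. By (25), we then have $\pi_R\ge cN^{-1}e^{-R^2/2}$. So some draw lies in $D_R$ with conditional probability at least $ce^{-R^2/2}$. □

4.3. *The uniform bounds.*

THEOREM 1. *Assume* (6). *There is a constant* $C$, *depending only on* $d$, $g$ *and* $a_0$, *such that the accept–reject filter satisfies*

$$\mathbf E\|f^N_{t|t}-f_{t|t}\|_1\le CN^{-1/2}$$

*for all* $N$, *all* $t$ *and all observation densities, the observations being generated by the model.*

THEOREM 2. *For the defensive filter with* $N\ge2$, *the conclusion of Theorem* 1 *holds under* (5).

PROOF OF THEOREMS 1 AND 2. Since the error is at most $2$, we may assume that $N$ is large. Put $L=\lfloor N^{1/20}/2\rfloor$. Lemma 5(ii) covers $t\le2L$. For $t>2L$, let $\tau$ be the first time from $t-2L$ on at which the configuration is centered.

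By Lemmas 6 and 8(ii), a confined configuration leads within $2k$ steps to one that is centered or not confined, with probability at least $\exp(-C\sqrt\ell\,)$. The Markov property and Lemma 8(i) therefore give

$$\mathbf P[\tau>t-L]\le(L+1)N^{-2}+\big(1-e^{-C\sqrt\ell}\,\big)^{\lfloor L/(2k)\rfloor}\le N^{-1}.$$

Put $\phi_s=\Phi_{s+1,t}(a(X_s,\cdot))$. For $t-2L\le s\le t-L$, Lemma 5(i) shows that, on $\{\tau=s\}$,

$$\mathbf E\big[\|f^N_{t|t}-\phi_s\|_1\,\big|\,\mathcal F_s\big]\le C(N^{-1/2}+r^{L/6}).$$

Next, $f_{t|t}=\Phi_{s+1,t}(f)$ with $f=A^*f_{s|s}$. We apply (14) with $h=a(X_s,\cdot)$, conditionally on $(Y_{1:s},X_s)$. Given $Y_{1:s}$, the state $X_s$ is a single draw from $f_{s|s}$, so Lemma 4 with $N=1$ applies as well. This gives

$$\mathbf E\|\phi_s-f_{t|t}\|_1\le Cr^{L/6}\,\mathbf E[f(W)^{1/3}]\le Cr^{L/6},$$

because $\mathbf E[f(W)]=\mathbf E[W(X_{s+1})]$ is bounded. Summing over the values of $\tau$, we conclude that

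$$\mathbf E\|f^N_{t|t}-f_{t|t}\|_1\le2N^{-1}+CN^{-1/2}+C(L+2)r^{L/6}\le CN^{-1/2}.\qquad\square$$

Theorem 1 covers every bounded $g$, the example that [12] leaves open. Theorem 2 covers, for instance, the stochastic volatility model with any autoregressive coefficient in $(-1,1)$. Unless $g(X_0)$ is constant, the rate cannot be improved, as the central limit theorem shows for $t=1$ and an uninformative observation.

Averaging over the observations cannot be dispensed with. Take $d=1$, $g=\tanh$, $a_0=\varphi$ and $Y_1=\mathbb 1_{[|X_1|>R]}$. If $Y_1=1$, the true filter is symmetric. As $R\to\infty$ with $N$ fixed, the density $f^N_{1|1}$ concentrates on the half-line that contains the initial particle of largest modulus. Hence no bound tending to zero can hold for all likelihoods and all observed values at once.

## 5. Divergence above the threshold.

We now show that the likelihood can really move the particles in the way that (6) guards against. The example is a linear sensor with Gaussian noise and remote blind spots that move periodically. One outlier throws the particles far out, and the blind spots then carry them to infinity.

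THEOREM 3. *Let* $g(z)=Fz$, *where* $F$ *has spectral radius less than one and* $\omega(F)>1/2$. *There are* $\sigma>0$, $\beta>0$ *and Borel sets* $G_t$, *periodic in* $t$, *with the following property. Let*

$$Y_t=X_t\mathbb 1_{[X_t\notin G_t]}+\sigma V_t',$$

*with independent standard normal vectors* $V'_t$. *Then for every* $N$ *the accept–reject filter satisfies*

$$\lim_{t\to\infty}\mathbf E\|f^N_{t|t}-f_{t|t}\|_1=2.$$

*Moreover,* $T^{-1}\sum_{t=1}^T\mathbf E\|f^N_{t|t}-f_{t|t}\|_1\to2$ *whenever* $T\to\infty$ *and* $N^\beta/T\to0$.

PROOF. We first construct the sets. Choose a periodic sequence of unit vectors $u_i$ and $0<\theta<2$ such that the geometric mean $\kappa$ of $\theta|u_i^TFu_{i-1}|$ over a period exceeds one. Put

$$z_0=u_0,\qquad z_i=\theta\,u_iu_i^TFz_{i-1},\qquad\rho_i=|Fz_{i-1}|.$$

By periodicity, $|z_i|$ and $\rho_i$ lie between two positive multiples of $\kappa^i$. Since $z_i^TFz_{i-1}=|z_i|^2/\theta$,

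$$|z_i-Fz_{i-1}|^2=\rho_i^2-(2/\theta-1)|z_i|^2\le(1-6\delta)^2\rho_i^2\tag{26}$$

for some $0<\delta<1/6$.

Let $\Gamma_i$ be the closed unit ball around $z_i$, and let $G_t$ be the union of the $\Gamma_i$ with $i\equiv t\pmod M$. We take $M$ so large that, for $i\ge1$ and any other index $i'\equiv i$,

$$|z_{i'}|\le\delta\min(\rho_i,|z_i|)\quad\text{or}\quad|z_{i'}|\ge3\max(\rho_i,|z_i|).\tag{27}$$

Put $O_i=\{x:|Fx-Fz_i|\le\delta\rho_{i+1}\}$. For some $0<\delta'<1/4$, each $O_i$ contains the ball of radius $2\delta'|z_i|$ around $z_i$. Set $\sigma=\min(\delta,\delta'/2)$. We drop the normalizing constant of the likelihood, so that $b_t\le1$.

Fix $R$. For large $i$, the set $O_i$ contains $\Gamma_i$ and is disjoint from $D_R$. We prove two claims for large $i$ and $t\equiv i\pmod M$.

*Capture. If some particle at time* $t-1$ *lies in* $D_R$ *and* $|Y_t-z_i|\le1$, *then* $f^N_{t|t}(O_i^c)\le Ne^{-|z_i|^2}$.

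For $x\notin O_i$, both $x$ and $0$ are at distance at least $\delta'|z_i|$ from $Y_t$. Hence $b_t(x)\le e^{-2|z_i|^2}$. By (27), the shell $1<|x-z_i|\le2$ does not meet $G_t$, so $b_t$ is bounded below on it by a constant. The particle in $D_R$ therefore gives $h_t(b_t)\ge N^{-1}e^{-|z_i|^2}$, and the claim follows.

*Transport. If all particles at time* $t-1$ *lie in* $O_{i-1}$ *and* $|Y_t|^2\le\rho_i$, *then* $f^N_{t|t}(\Gamma_i^c)\le e^{-\delta^2\rho_i^2/2}$.

Write $\rho=\rho_i$. All components of $h_t$ have their means within $\delta\rho$ of $Fz_{i-1}$. On $\Gamma_i$ we have $b_t\ge e^{-\rho/(2\sigma^2)}$. By (26),

$$\int_{\Gamma_i}h_tb_t\,dx\ge\exp(-(1-4\delta)^2\rho^2/2).$$

The set where $|x-Fz_{i-1}|\ge(1-2\delta)\rho$ has $h_t$-probability at most $\exp(-((1-3\delta)\rho-\sqrt d)^2/2)$. By (27), the remaining points outside $\Gamma_i$ are not in $G_t$. They satisfy $|x|\ge2\delta\rho$, hence $|x-Y_t|\ge\delta\rho$ and $b_t(x)\le e^{-\rho^2/2}$. Comparing these three bounds proves the claim.

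Call $s$ a visit if $X_s$ and at least one particle at time $s$ lie in $D_R$. Suppose that $t-1$ is a visit. We can choose $i\equiv t\pmod M$ such that both claims apply from index $i$ on,

$$N^2e^{-|z_i|^2}+N\sum_{n\ge1}e^{-\delta^2\rho_{i+n}^2/2}\le\frac14,\qquad\sup_{|x|\le1}\sum_{n\ge1}\mathbf P\big[|Y_{t+n}|^2>\rho_{i+n}\,\big|\,X_t=x\big]\le\frac14,$$

and $|z_i|^2\le C_R+C\log N$. Here $C_R$ may depend on $R$, while $C$ does not. The second sum is controlled by Markov's inequality, because the observations have bounded second moments and the $\rho_i$ grow geometrically.

Given $\mathcal F_{t-1}$, the event that $|X_t|\le1$ and $|Y_t-z_i|\le1$ has probability at least $c_R\exp(-|z_i|^2/\sigma^2)$. Given also this event, the two claims show that, with probability at least $1/2$, all particles at time $t+n$ lie in $O_{i+n}$ for every $n\ge0$. In that case there are no further visits.

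Thus each visit is the last one with conditional probability at least $N^{-\beta}/C_R$, where $\beta$ does not depend on $R$. The expected number of visits is then at most $C_RN^\beta$. States and particles are independent given the observations, so

$$\sum_{t\ge1}\mathbf E\big[f_{t|t}(D_R)f^N_{t|t}(D_R)\big]=\sum_{t\ge1}\mathbf P[X_t\in D_R,\ x_{1,t}\in D_R]\le C_RN^\beta.\tag{28}$$

Finally,

$$1-\tfrac12\|f^N_{t|t}-f_{t|t}\|_1=\int\min(f^N_{t|t},f_{t|t})\,dx\le f_{t|t}(D_R^c)+\big(f_{t|t}(D_R)f^N_{t|t}(D_R)\big)^{1/2}.$$

By (9), the mean of the first term on the right is small for large $R$, uniformly in $t$. Both assertions now follow from (28) and Jensen's inequality. □

For stable linear dynamics, we thus have a dichotomy apart from the case $\omega(F)=1/2$. Below the threshold, one sample size serves for all times and all likelihoods. Above it, the sample size must in general grow like a power of the length of the series, and by Lemma 5(ii) some power suffices.

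Uniform ergodicity of the states is not enough for (2). For the matrix (8) with $\kappa>1$, the state $X_{t+2}$ is independent of $X_t$, and yet Theorem 3 applies.

The failure is also invisible to asymptotics at fixed times. In the model of Theorem 3, the exact filter forgets exponentially fast by Lemma 3, and

$$\sup_t\ \limsup_{N\to\infty}\ \sqrt N\,\mathbf E\|f^N_{t|t}-f_{t|t}\|_1<\infty$$

by Lemma 5(ii). A similar contrast was found in [2] for diffusion Monte Carlo with transient dynamics.

The construction uses the dependence of $b_t$ on $t$. If only time-invariant observation densities are allowed, Theorem 1 still applies, but we do not know whether the threshold remains at $1/2$.
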